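# A Short Proof of Consistency for the Shocks-adaptive Robust Minimum Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the rates obtained by Fan, Wu and Yang (2024) for the error covariance matrix and the precision matrix behind their robust minimum variance portfolio. The estimator depends on the weighted principal components only through one orthogonal projector. A contour integral bounds the error of this projector in the matrix $L_1$-norm. The rates then follow from two identities, one for residuals and one for inverses. The proof needs no rotation matrix, no rates for loadings or factors, no Woodbury formula and no exponential inequality, and it works for every positive threshold constant. As in the original proof, the loadings are bounded. An example shows that the theorems can fail otherwise.

## 1 Introduction

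A large minimum variance portfolio requires a good estimate of the inverse covariance matrix of returns. Fan, Wu and Yang (2024), henceforth FWY, build one by down-weighting periods with large shocks, extracting principal components, and thresholding the covariance matrix of the residuals. Their main result is the convergence rate of this estimator (their Theorems 1 and 2). Their results on risk and the Sharpe ratio are deduced from it.

The original proof first recovers every loading and every factor, up to a random rotation. We show that this stage can be omitted. It is enough to compare the projectors onto the true and the estimated loading spaces, provided that the comparison is made in the $L_1$-norm.

### 1.1 MVP Preliminaries

Consider $p$ assets whose excess returns have mean $\mu$ and covariance matrix $\Sigma_r$. The minimum variance portfolio (MVP) has weights proportional to $\Sigma_r^{-1}1_p$. Its variance and Sharpe ratio are

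$$R_{\min}=\frac{1}{1_p^\top\Sigma_r^{-1}1_p},\qquad SR=R_{\min}^{1/2}\,1_p^\top\Sigma_r^{-1}\mu. \tag{1.1}$$

### 1.2 A Brief Literature Review

FWY follow the analysis of the POET estimator by Fan, Liao and Mincheva (2013), which starts from the four-term expansion of Bai (2003). Their argument has ten lemmas, imports five results from Fan, Liao and Mincheva (2011, 2013), and ends with a six-term Woodbury expansion.

Parts of this theory have been simplified before. Bai and Ng (2020) shorten the analysis of factors and loadings by using several equivalent rotations. Fan, Liu and Wang (2018) reduce POET to entrywise bounds on pilot estimates of the covariance matrix and its leading eigenpairs. They assume independent observations and distinct leading eigenvalues, and their thresholds do not involve fourth moments of residuals. Habibnia and Kazemzadeh (2026) work with the leading subspace and allow tied eigenvalues in their entrywise bounds for POET.

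The result closest to our Lemma A.1 is the $\ell_\infty$ eigenvector bound of Fan, Wang and Zhong (2018, Theorem 2.1). The idea of combining incoherence with the $L_1$-norm of the perturbation comes from that paper. For bounded rank and coherence, their theorem implies our lemma up to constants. Our point is that the statement about projectors suffices and can be proved in a few lines.

The tools are classical. The contour method is in Kato (1966), and Lei (2019), among others, uses it for row-wise eigenspace bounds. The proof of Lemma A.2 is the argument of Doukhan and Louhichi (1999). The thresholding step is that of Bickel and Levina (2008) and Cai and Liu (2011).

### 1.3 Our Contributions

The simplification has three parts.

1. One projector bound replaces the lemmas on loadings, factors, eigenvalues and the rotation matrix.
2. One identity for the residuals controls both their sample covariances and the adaptive thresholds. No residual bound uniform in time is needed.
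3. A three-term identity replaces the Woodbury expansion and its supporting lemmas.

Apart from elementary analysis and linear algebra, the proofs of the theorems use only Weyl's eigenvalue inequality and Davydov's covariance inequality. Both are stated where they are applied.

### 1.4 Organization

Sections 2 and 3 recall the model and the estimator. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in the supplementary material.

We write $\|A\|$ for the spectral norm and $\|A\|_1=\max_j\sum_i|a_{ij}|$. The latter is submultiplicative. For real symmetric $A$, it equals the largest absolute row sum and is at least $\|A\|$. For a time series $x=(x_t)_{t\le T}$, put

$$\langle x\rangle=\frac1T\sum_{t=1}^Tx_t,\qquad |x|_k=\Big(\frac1T\sum_{t=1}^T\|x_t\|^k\Big)^{1/k}.$$

The $i$-th coordinate series is $x_i$, and series are multiplied period by period. Limits are taken as $p,T\to\infty$, and "w.p.a.1" means with probability approaching one.

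## 2 Factor Model on Asset Returns

Returns follow

$$r_t=BF_t+e_t,\qquad t=1,\dots,T,$$

where $B=(b_1,\dots,b_p)^\top$ is $p\times m$ and $m$ is fixed. Only $r_t$ is observed. The targets are $\Sigma_e=\operatorname{cov}(e_t)=(\sigma_{ij})$ and the inverse of $\Sigma_r=BB^\top+\Sigma_e$. Sparsity is measured by $\kappa_q=\max_i\sum_j|\sigma_{ij}|^q$ for some $q\in[0,1]$, with $0^0=0$. The projector onto the loading space is

$$P=B(B^\top B)^{-1}B^\top.$$

## 3 Robust Estimation Approach

Given random weights $\omega_t>0$, let $(\tilde r_t,\tilde F_t,\tilde e_t)=\omega_t^{1/2}(r_t,F_t,e_t)$ and $\hat V=\langle\tilde r\tilde r^\top\rangle$. FWY use the Huber weights $\omega_t=\frac12\min\{1,\tau/\rho_t\}$, where $\rho_t\le\|r_t\|$ is the length of the residual in period $t$. In their proof and in ours, the weights enter only through the assumptions below.

The columns of $\hat B/\sqrt p$ are $m$ leading orthonormal eigenvectors of $\hat V$, and $\hat F_t=\hat B^\top r_t/p$. In terms of the projector $\hat P=\hat B\hat B^\top/p$, the residuals are $\hat e_t=(I-\hat P)r_t$. Set

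$$s_{ij}=\langle\hat e_i\hat e_j\rangle,\qquad\hat\theta_{ij}=\langle\hat e_i^2\hat e_j^2\rangle-s_{ij}^2.$$

The symmetric matrix $\hat\Sigma_e=(\hat\sigma_{ij})$ has $\hat\sigma_{ii}=s_{ii}$ and $\hat\sigma_{ij}=\chi_{ij}(s_{ij})$ for $i\ne j$. Here $\chi_{ij}$ is any rule such that

$$\chi_{ij}(z)=0\ \text{ for }|z|\le\tau_{ij},\qquad|\chi_{ij}(z)-z|\le\tau_{ij}\ \text{ for all }z,$$

and the thresholds $\tau_{ij}$ are given in Theorem 1. Finally,

$$\hat\Sigma_r=\hat B\hat B^\top+\hat\Sigma_e=p\hat P+\hat\Sigma_e,\qquad\hat\mu=\hat B\langle\hat F\rangle=\hat P\langle r\rangle.$$

Substituting these into (1.1) defines $\hat R_{\min}$ and $\widehat{SR}$.

## 4 Assumptions and Asymptotic Theory

### 4.1 Basic Assumptions

As in FWY, two positive sequences $\delta$ and $\Delta$ measure the size of the factors. Both may diverge, and $\delta$ is bounded away from zero. Define

$$\zeta_T=\frac{\delta^{1/2}+T^{1/4}+\Delta}{\sqrt p}+\frac{\delta^{1/2}p^{1/4}}{\sqrt T},\qquad\epsilon_T=\kappa_q\zeta_T^{1-q}.$$

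Below, $c_1,\dots,c_5$ are positive constants.

**Assumption 1.** (a) $\|p^{-1}B^\top B-I_m\|=O_p(p^{-1/2})$. (b) $\max_i\|b_i\|=O_p(1)$.

**Assumption 2.** The errors $e_t$ are centered and strictly stationary. The spectrum of $\Sigma_e$ lies in $(c_1,c_2)$, and $\operatorname{var}(e_{it}e_{jt})>c_1$ for all $i,j$.

**Assumption 3.**

(a) For all $t$, $E\tilde e_t\tilde F_t^\top=0$ and $E\tilde e_t\tilde e_t^\top=\tilde\Sigma_e$, where $\|\tilde\Sigma_e\|_1=O(1)$.

(b) For each $k$, the $k$-th absolute moments of $e_{it}$, $\tilde e_{it}$ and $\tilde F_{jt}$ are uniformly bounded.

(c) $\lambda_{\min}(\langle\tilde F\tilde F^\top\rangle)\ge c_3$ w.p.a.1.

**Assumption 4.** The strong mixing coefficients of $(e_t,\tilde e_t,\tilde F_t)$ satisfy $\alpha(g)\le\exp(-c_4g^{c_5})$ for $g\ge1$.

**Assumption 5.**

(a) $\max_tE\|B^\top e_t\|^4=O(p^2)$.

(b) $T=o(p^2)$, $\delta+\Delta^2=o(p)$, $(\delta+\Delta^2)\sqrt p=o(T)$ and $\epsilon_T=o(1)$.

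(c) $|F|_2=O_p(\delta^{1/2})$ and $|F|_4=O_p(\Delta+T^{1/4})$.

Except for 1(b) and 5(c), each condition repeats or weakens part of Assumptions 1–5 of FWY. For instance, 3(b) follows from their exponential tails. The next two remarks account for the exceptions.

**Remark 1.** FWY write 1(b) as $E\|b_i\|^2<M$. The two forms agree for nonrandom loadings, the setting in which $BB^\top+\Sigma_e$ is a population covariance matrix. For random loadings, their proof uses our form, for example in their Lemma A.2(iv). This reading is forced: Appendix C shows that Theorems 1 and 2 are false under the moment bound alone.

**Remark 2.** FWY define $\delta$ by $EF_{jt}^2=C\delta$, so Markov's inequality gives the first half of 5(c). The second half holds in each of the following cases.

(i) *The hypotheses as printed.* These include $\max_tE\|F_t\|=C\Delta$ and, from their Section 2, $\operatorname{cov}(F_t)=I_m$. Since $|x|_4\le T^{1/4}|x|_2$ for every series,
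$$|F|_4\le\max_t\|EF_t\|+T^{1/4}|F-EF|_2=O_p(\Delta+T^{1/4}).$$

(ii) *The hypotheses as used.* The proof of their Lemma 1 uses $\Delta$ through $\max_t\|F_t\|=O_p(\Delta)$. Then $|F|_4=O_p(\Delta)$, and the factor variances may diverge.

(iii) *Huber weights with $\sqrt p/\tau=O_p(T^{1/4})$, under either meaning of $\Delta$.* If $\omega_t<1/2$, then $\omega_t\ge\tau/(2\|r_t\|)$, that is, $\omega_t^{-1/2}\le2\|\tilde r_t\|/\tau$. Hence
$$|F|_4\le|\tilde F|_8\big(\sqrt2+2|\tilde r|_8/\tau\big)=O_p(1+\sqrt p/\tau).$$

The last two assumptions are needed only for the risk and the Sharpe ratio. In them, $\eta,\phi\ge0$ are constants.

**Assumption 6.** $pR_{\min}=O_p(p^\eta)$ and $p^\eta\epsilon_T=o(1)$.

**Assumption 7.** $|1_p^\top\Sigma_r^{-1}\mu|^{-1}=O_p(p^{\phi-1})$ and $p^{\phi-1}\epsilon_T=o(1)$. Moreover, $\mu=B\mu_F$ with $\|\mu_F\|=O_p(1)$ and $\|\langle F\rangle-\mu_F\|=O_p(\zeta_T)$.

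**Remark 3.** These two assumptions follow the proofs in FWY, which take $1/R_{\min}\asymp p^{1-\eta}$ and treat $\mu_F$ as bounded and equal to $\langle F\rangle$. Their printed assumptions have $R_{\min}\asymp p^{1-\eta}$ and no condition on $\mu_F$. Nothing is lost by the change, because the printed version cannot hold. Equal weights give $R_{\min}=O_p(1)$, which forces $\eta\ge1$, while $\epsilon_T$ is at least of order $p^{-1/2}$. Thus $p^\eta\epsilon_T$ would diverge.

### 4.2 Asymptotic Theory

Fix any $\gamma\in(0,1/8]$ and put

$$w_T=\frac{p^\gamma}{\sqrt T}+\frac1p,\qquad a_T=\delta^{1/2}w_T+\frac1{\sqrt p},\qquad d_k=\max_i|\hat e_i-e_i|_k.$$

The first lemma contains all that we need to know about the principal components.

**Lemma 1.** *Under Assumptions 1–5,*

*(a)* $\|\hat P-P\|_1=O_p(w_T)$;

*(b)* $d_2=O_p(a_T)$ *and* $d_4=o_p(1)$.

The next two theorems are the main result. All theorems are numbered as in FWY.

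**Theorem 1.** *Let Assumptions 1–5 hold. Fix any $C>0$ and take $\tau_{ij}=C\varsigma_T\hat\theta_{ij}^{1/2}$, where*

$$\varsigma_T=\sqrt{\frac{\log p}{T}}+\sqrt{\frac{(\delta^{1/2}+T^{1/4}+\Delta)^2}{p}+\frac{\delta\sqrt p}{T}}.$$

*Then $\lambda_{\min}(\hat\Sigma_e)\ge c_1/2$ w.p.a.1, and*

$$\|\hat\Sigma_e-\Sigma_e\|+\|\hat\Sigma_e^{-1}-\Sigma_e^{-1}\|=O_p(\kappa_q\zeta_T^{1-q})=o_p(1).$$

**Theorem 2.** *In the setting of Theorem 1,*

$$\|\hat\Sigma_r^{-1}-\Sigma_r^{-1}\|=O_p(\kappa_q\zeta_T^{1-q})=o_p(1).$$

FWY assert these rates for some constant $C$, and here every $C$ works. The proofs also allow smaller thresholds. If $a_T=o(\nu_T)$ and $\nu_T=O(\zeta_T)$, using $\nu_T$ in place of $\varsigma_T$ gives the rate $\kappa_q\nu_T^{1-q}$. For bounded $\delta$, this attains the POET rate up to an arbitrarily small power of $p$.

The consequences for the portfolio are as follows.

**Theorem 3.** *If Assumption 6 also holds, then $|\hat R_{\min}/R_{\min}-1|=O_p(p^\eta\epsilon_T)=o_p(1)$.*

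**Theorem 4.** *If Assumptions 6 and 7 also hold, then $|\widehat{SR}/SR-1|=O_p\big((p^\eta+p^{\phi-1})\epsilon_T\big)=o_p(1)$.*

The last bound implies the rate $p^{\eta+\phi}\epsilon_T$ stated by FWY.

## 5 Conclusion

The consistency of the robust minimum variance portfolio rests on one estimate: the fitted projector is close to the true one in the $L_1$-norm. The same norm measures the sampling perturbation, carries the error to each residual series, and dominates the spectral norm needed for inversion. For this reason, individual factors and loadings never have to be recovered.

---

# Supplementary Material

Appendix A proves two general lemmas, and Appendix B proves the results of Section 4. Appendix C contains the example announced in Remark 1 and is not used in the proofs.

## A Basic Lemmas

**Lemma A.1.** *Let $L$ be a real $p\times p$ positive semidefinite matrix of rank $m\ge1$, with smallest positive eigenvalue $\lambda$. Let $P$ be the orthogonal projector onto its range, and put $K=p\max_iP_{ii}$. If $X$ is real symmetric and $\|X-L\|_1\le\lambda/(12K)$, then the projector $\hat P$ onto the $m$ leading eigenvectors of $X$ satisfies*

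$$\|\hat P-P\|_1\le36K^2\|X-L\|_1/\lambda.$$

*Proof.* Write $L=U\Lambda U^\top$, with $U^\top U=I_m$ and $\Lambda$ diagonal. The rows of $U$ have squared length $P_{ii}\le K/p$, so $\|UAU^\top\|_1\le K\|A\|$ for every complex $m\times m$ matrix $A$. Also $K\ge\operatorname{tr}P\ge1$. On the circle $|z|=\lambda/2$, the formula

$$(z-L)^{-1}=z^{-1}(I-UU^\top)+U(z-\Lambda)^{-1}U^\top$$

therefore gives $\|(z-L)^{-1}\|_1\le2(1+2K)/\lambda\le6K/\lambda$. By the Neumann series, $\|(z-X)^{-1}\|_1\le12K/\lambda$ on the same circle.

Weyl's inequality says that the ordered eigenvalues of $X$ and $L$ differ by at most $\|X-L\|$, which is at most $\lambda/12$. So for both matrices, the circle encloses all eigenvalues except the $m$ largest. Cauchy's formula and the resolvent identity give

$$(I-\hat P)-(I-P)=\frac1{2\pi\mathrm i}\oint_{|z|=\lambda/2}(z-X)^{-1}(X-L)(z-L)^{-1}\,dz.$$

The $L_1$-norm of the right side is at most $(\lambda/2)(12K/\lambda)\|X-L\|_1(6K/\lambda)$. ∎

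**Lemma A.2.** *Let Assumption 4 hold. Consider $O(p^2)$ real series $X_\ell$, where $X_{\ell t}$ is a function of $(e_t,\tilde e_t,\tilde F_t)$ and the moments of each order are uniformly bounded. Then*

$$\max_\ell|\langle X_\ell-EX_\ell\rangle|=O_p(p^\gamma/\sqrt T).$$

*Proof.* Davydov's (1968) inequality states that

$$|\operatorname{cov}(Y,Z)|\le12\,\alpha(g)^{1/2}(EY^4\,EZ^4)^{1/4}$$

when $Y$ depends on periods up to $t$ and $Z$ on periods from $t+g$ on. With $\alpha(0)=1$ it also holds for $g=0$.

Let $X$ be one of the series, centered, and put

$$A_k=\sum_{1\le t_1\le\dots\le t_k\le T}|E(X_{t_1}\cdots X_{t_k})|.$$

For $k\ge2$, cut each product at the first largest gap $g=t_{j+1}-t_j$ and apply the inequality to the two pieces. Their fourth moments are bounded by Hölder's inequality. At most $T(g+1)^{k-1}$ tuples have largest gap $g$, so

$$A_k\le\sum_{j=1}^{k-1}A_jA_{k-j}+C_kT\sum_{g\ge0}(g+1)^{k-1}\alpha(g)^{1/2}.$$

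The last series converges and $A_1=0$. By induction, $A_k=O(T^{k/2})$ uniformly in $\ell$. For even $k$ it follows that $E\langle X\rangle^k\le k!A_k/T^k=O(T^{-k/2})$. Take an even $k\ge2/\gamma$, sum over $\ell$, and apply Markov's inequality. ∎

## B Proof of the Main Results

We first record that

$$\varsigma_T\asymp\zeta_T\to0,\qquad w_T=O(a_T),\qquad a_T=o(\zeta_T),\qquad\zeta_T=O(\epsilon_T),\qquad w_T(\Delta+T^{1/4})\to0. \tag{B.1}$$

These follow from Assumption 5(b), the lower bound on $\delta$, and the inequalities $\kappa_q\ge c_1^q$,

$$\frac{a_T}{\zeta_T}\le p^{-1/8}+p^{-1/2}+T^{-1/4},\qquad w_T(\Delta+T^{1/4})\le\Big(\frac{\Delta^2\sqrt p}{T}\Big)^{1/2}+\Big(\frac{\sqrt p}{T}\Big)^{1/4}+\zeta_T.$$

### Proof of Lemma 1

(a) Let $L=B\langle\tilde F\tilde F^\top\rangle B^\top$. By Assumptions 1 and 3(c), w.p.a.1 it has the same range as $B$ and $\lambda\ge c_3p/2$. Also $K=p\max_ib_i^\top(B^\top B)^{-1}b_i=O_p(1)$. Now

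$$\hat V-L=B\langle\tilde F\tilde e^\top\rangle+\langle\tilde e\tilde F^\top\rangle B^\top+\big(\langle\tilde e\tilde e^\top\rangle-\tilde\Sigma_e\big)+\tilde\Sigma_e.$$

By Lemma A.2 and Assumptions 1(b) and 3, the entries of the first three terms are uniformly $O_p(p^\gamma/\sqrt T)$. The last term has bounded $L_1$-norm. Hence $\|\hat V-L\|_1=O_p(pw_T)=o_p(p)$, and Lemma A.1 applies w.p.a.1 with $X=\hat V$.

(b) Since $(I-P)r_t=(I-P)e_t$,

$$\hat e_t-e_t=(P-\hat P)r_t-Pe_t.$$

Minkowski's inequality, applied to each coordinate, gives

$$d_k\le\|\hat P-P\|_1\max_j|r_j|_k+\max_i\|(B^\top B)^{-1}b_i\|\;|B^\top e|_k.$$

Let $k\in\{2,4\}$. Lemma A.2 gives $\max_j|e_j|_k=O_p(1)$, so $\max_j|r_j|_k=O_p(1+|F|_k)$. The second term is $O_p(p^{-1})\,O_p(p^{1/2})$ by Assumptions 1 and 5(a). Thus

$$d_k=O_p\big(w_T(1+|F|_k)+p^{-1/2}\big).$$

Both claims follow from Assumption 5(c) and (B.1). ∎

### Proof of Theorem 1

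By the Cauchy–Schwarz inequality, for $k\in\{2,4\}$,

$$|\hat e_i\hat e_j-e_ie_j|_{k/2}\le d_k\big(d_k+2\max_l|e_l|_k\big). \tag{B.2}$$

By Lemma 1(b), the case $k=2$ gives $s_{ij}=\langle e_ie_j\rangle+O_p(a_T)$, and the case $k=4$ gives $|\hat e_i\hat e_j|_2=|e_ie_j|_2+o_p(1)$. Both hold uniformly in $i,j$. Applying Lemma A.2 to $e_ie_j$ and $e_i^2e_j^2$, we obtain

$$\max_{i,j}|s_{ij}-\sigma_{ij}|=O_p(a_T)=o_p(\zeta_T),\qquad\max_{i,j}|\hat\theta_{ij}-\operatorname{var}(e_{it}e_{jt})|=o_p(1).$$

These variances are bounded above and away from zero. So there is a constant $C'$ such that, w.p.a.1,

$$2|s_{ij}-\sigma_{ij}|\le\tau_{ij}\le C'\zeta_T<c_1\qquad\text{for all }i,j.$$

Work on this event. If $|\sigma_{ij}|\le\tau_{ij}/2$, then $i\ne j$ and $|s_{ij}|\le\tau_{ij}$, so $\hat\sigma_{ij}=0$. Otherwise $|\hat\sigma_{ij}-\sigma_{ij}|\le\frac32\tau_{ij}\le3|\sigma_{ij}|$. In both cases,

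$$|\hat\sigma_{ij}-\sigma_{ij}|\le3\min\{|\sigma_{ij}|,\tau_{ij}\}\le3|\sigma_{ij}|^q(C'\zeta_T)^{1-q}.$$

Summing over $j$ gives $\|\hat\Sigma_e-\Sigma_e\|\le\|\hat\Sigma_e-\Sigma_e\|_1\le3\kappa_q(C'\zeta_T)^{1-q}\to0$. Hence $\lambda_{\min}(\hat\Sigma_e)\ge c_1/2$ w.p.a.1. The identity $\hat\Sigma_e^{-1}-\Sigma_e^{-1}=\hat\Sigma_e^{-1}(\Sigma_e-\hat\Sigma_e)\Sigma_e^{-1}$ gives the rate for the inverse. ∎

### Proof of Theorem 2

Put $\Omega=\Sigma_r^{-1}$ and $\hat\Omega=\hat\Sigma_r^{-1}$. Both have norm $O_p(1)$, because $\Sigma_r\succeq\Sigma_e$ and $\hat\Sigma_r\succeq\hat\Sigma_e$. Therefore so do

$$BB^\top\Omega=I-\Sigma_e\Omega\qquad\text{and}\qquad p\hat\Omega\hat P=I-\hat\Omega\hat\Sigma_e. \tag{B.3}$$

Since $\|BB^\top x\|\ge\lambda_{\min}(B^\top B)\|Px\|$ for all $x$, it follows that $\|P\Omega\|$ and $\|\hat\Omega\hat P\|$ are $O_p(1/p)$. Lemma 1(a) lets us exchange the two projectors:

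$$\|\hat P\Omega\|+\|\hat\Omega P\|=O_p(w_T).$$

Using $PB=B$, we have

$$\hat\Omega-\Omega=\hat\Omega(\Sigma_r-\hat\Sigma_r)\Omega=\hat\Omega(\Sigma_e-\hat\Sigma_e)\Omega+(\hat\Omega P)(BB^\top\Omega)-(p\hat\Omega\hat P)(\hat P\Omega).$$

The first term is $O_p(\epsilon_T)$ by Theorem 1. The other two are $O_p(w_T)$, and $w_T=O(\epsilon_T)$ by (B.1). ∎

### Proof of Theorem 3

By Theorem 2 and Assumption 6,

$$|R_{\min}/\hat R_{\min}-1|=R_{\min}|1_p^\top(\hat\Omega-\Omega)1_p|\le pR_{\min}\|\hat\Omega-\Omega\|=O_p(p^\eta\epsilon_T)=o_p(1).$$

Taking reciprocals preserves the rate. ∎

### Proof of Theorem 4

We have $\hat\mu-B\langle F\rangle=\langle e-\hat e\rangle$, whose norm is at most $\sqrt p\,d_2$. Hence $\|\hat\mu-\mu\|=O_p(\sqrt p\,\zeta_T)$.

Put $v=B(B^\top B)^{-1}\mu_F$ and $\hat v=\hat\mu/p$, so that $\mu=BB^\top v$ and $\hat\mu=p\hat P\hat v$. Assumption 1(a) gives $\|v\|=O_p(p^{-1/2})$ and $\|v-\mu/p\|=O_p(1/p)$. Therefore $\|\hat v-v\|=O_p(\zeta_T/\sqrt p)$. By (B.3),

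$$\hat\Omega\hat\mu-\Omega\mu=(I-\hat\Omega\hat\Sigma_e)(\hat v-v)+(\Omega\Sigma_e-\hat\Omega\hat\Sigma_e)v.$$

This vector has norm $O_p(\epsilon_T/\sqrt p)$ by Theorems 1 and 2. So $1_p^\top\hat\Omega\hat\mu$ estimates $1_p^\top\Omega\mu$ with error $O_p(\epsilon_T)$, and with relative error $O_p(p^{\phi-1}\epsilon_T)$. Combining this with Theorem 3 in (1.1) proves the claim. ∎

## C The Condition on the Loadings

Take $m=1$, $q=0$, $T=\lceil p^{3/2}\rceil$ and constant weights, scaled to equal 1. Let all $F_t$ and $e_{it}$ be independent standard normal variables. Independently, choose $J$ uniformly from $\{1,\dots,p\}$, and set

$$b_J=\sqrt{p/2},\qquad b_i=\sqrt{p/(2p-2)}\quad(i\ne J).$$

Then $B^\top B=p$, $Eb_i^2=1$ and $\zeta_T\asymp p^{-1/8}$. Assumptions 1–5 hold with the moment bound in place of 1(b). We condition on $J$.

The expected squared Frobenius norm of $\hat V-\Sigma_r$ is at most $E\|r_t\|^4/T=O(p^2/T)$. The leading eigenvalue of $\Sigma_r=pP+I$ is separated from the others by $p$. The Davis–Kahan bound (Yu, Wang and Samworth, 2015, Corollary 1) gives

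$$\|\hat P-P\|\le2\|\hat V-\Sigma_r\|/p=O_p(T^{-1/2}).$$

With $e_t'=(I-P)e_t$, it follows that $|\hat e-e'|_4\le\|\hat P-P\|\,|r|_4=O_p(p^{-1/4})$. The vector $e'_t$ is Gaussian with covariance matrix $I-P$, whose diagonal entries are at least $1/2$. Applying (B.2) and Lemma A.2 with $e'$ in place of $e$ gives, uniformly in $i,j$,

$$s_{ij}=(I-P)_{ij}+O_p(p^{-1/4}),\qquad\hat\theta_{ij}\ge1/4-o_p(1).$$

The off-diagonal entries of $P$ are $O(p^{-1/2})$. So for any fixed $C>0$, the matrix $\hat\Sigma_e$ is diagonal w.p.a.1. Its $J$-th diagonal entry tends to $1/2$, and the others tend uniformly to 1. Since $\Sigma_e=I$, the conclusion of Theorem 1 fails.

Now let $z$ be $\sqrt2$ times the $J$-th column of $I-P$. Then $\|z\|=1$, $Pz=0$ and $z_J^2=1/2$, so

$$z^\top\hat\Sigma_rz=p\|(\hat P-P)z\|^2+z^\top\hat\Sigma_ez=3/4+o_p(1).$$

Thus $\|\hat\Sigma_r^{-1}\|\ge4/3-o_p(1)$, whereas $\|\Sigma_r^{-1}\|=1$. The conclusion of Theorem 2 fails as well.
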